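# Efficient Online Feature Selection Needs Exactly ⌈κ/4⌉ Extra Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *online feature selection*, a learner predicts with few features and competes with the best predictor on $B$ features chosen in hindsight. We determine how many extra features a polynomial-time learner needs for this task. Let the examples be arbitrary points of the Euclidean unit ball, let the loss be $\beta$-smooth with an $\ell_2$ regularizer of weight $\lambda$, and suppose that $\kappa=\beta/\lambda>8$. With $B+\lceil\kappa/4\rceil$ features, dual averaging with a randomized truncation has expected regret at most $2\kappa+4\sqrt{\kappa T}$, for every $B$ and in every dimension. With one feature fewer, no polynomial-time learner has regret $\mathrm{poly}(d)\,T^{1-\delta}$ for the squared hinge loss, unless NP = RP. Below this threshold, the best dimension-free regret attainable in polynomial time is $T/(\log T)^{1+o(1)}$, under the randomized Exponential Time Hypothesis. The lower bounds rest on a proof that random signs cannot be beaten efficiently in Euclidean vector balancing, even when a perfect signing exists.

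**Keywords:** online feature selection, dual averaging, randomized truncation, computational threshold

## 1 Introduction

A predictor that uses few features is cheap to evaluate and easy to inspect. When high-dimensional data arrive as a stream, these features have to be chosen while predictions are already being made. Online feature selection methods [20, 22, 26] do so under a hard limit on the number of nonzero weights.

The task is naturally described as a game. In round $t$ the learner commits to a sparse vector $w_t\in\mathbb R^d$, receives an example, and pays a regularized loss. Its regret after $T$ rounds is its total loss minus that of the best vector with $B$ nonzero entries. Zhai, Wang, Koriche and Gao [26] set the goal of making this regret sublinear. They truncate the iterates of adaptive sub-gradient methods and obtain the usual adaptive bound plus a truncation term. That term cannot be sublinear on every stream, because all deterministic learners have linear worst-case regret (Section 3).

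Randomization removes this obstacle but leaves a computational one, since finding the comparator is NP-hard. The standard response is to give the learner more features than the comparator. Earlier guarantees multiply $B$ by a condition number [4, 13] or add the rank of the data [3, 25]. In the setting of [26], we show that an additive overhead independent of $B$, $d$ and $T$ suffices, and we find its exact value.

Let $\kappa$ be the smoothness of the loss divided by the regularization weight, and let the learner use $B+\Delta$ features. We make three contributions.

1. We give an algorithm, Sampled Adaptive Regularized Dual Averaging (S-ARDA), with regret at most $2\kappa+4\sqrt{\kappa T}$ whenever $\Delta\ge\max\{3,\kappa/4\}$. It also attains the adaptive bound of [26] without the truncation term. With one further feature, its regret is logarithmic in $T$. Nothing is assumed about correlations between features.
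2. We prove that $\kappa/4$ is the exact threshold. For the squared hinge loss used in [26] and every $\Delta<\kappa/4$, regret $\mathrm{poly}(d)\,T^{1-\delta}$ in polynomial time implies NP = RP.
3. We determine the rate below the threshold. Regret $O(T\log\log T/\log T)$ is attainable in polynomial time with no extra features. Under the randomized Exponential Time Hypothesis, regret $O(T/(\log T)^{1+\delta})$ is not attainable for any $\Delta<\kappa/4$.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 presents the algorithms, Section 5 the lower bounds, and Section 6 concludes. Proofs are in the appendices.

## 2 Related work

Table 1 lists the closest guarantees against a $B$-sparse comparator. There, $\kappa'$ is a restricted condition number of the *average* loss. In our setting $\kappa'\le1+\kappa$. On particular data sets $\kappa'$ or the rank may be small, so the bounds are not comparable instance by instance.

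**Table 1.** Efficient methods that compete with the best $B$ features

| Reference | Setting | Features used | Guarantee |
|---|---|---|---|
| [26] | online | $B$ | adaptive regret plus a truncation term |
| [13] | online, limited observation, well-conditioned windows | $O(\kappa' B\log T)$ | regret $\mathrm{poly}(d,\kappa')\,\tilde O(T^{2/3})$ |
| [4] | batch | $O(\kappa' B)$ | matches the optimum |
| [3, 25] | batch, $\ell_2$ regularizer | $B+\mathrm{rank}+O(1)$ | matches the optimum |
| This paper ($\kappa>8$) | online, $\ell_2$ regularizer | $B+\lceil\kappa/4\rceil$, which is optimal | regret $2\kappa+4\sqrt{\kappa T}$ |

*Sparse online learning.* Methods based on $\ell_1$ regularization [10, 14, 23] do not enforce a budget. OFS [20], SOFS [22], B-ARDA and B-AMD [26] enforce one by deterministic truncation. Kale et al. [13] treat the harder problem in which only a few features are observed, under conditions on the design. Our update is the dual averaging method of [10, 23].

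*Relaxation and sampling.* We use the $k$-support norm of Argyriou et al. [1], in the variational form of McDonald et al. [16]. This relaxation has been rounded in the batch setting [3, 24, 25], and random sparsification is known to trade accuracy for sparsity [19]. Inclusion probabilities proportional to capped magnitudes are standard in unbiased sparsification [5, 8]. For covariance bounds in the Loewner order, see also [21]. Our sampling rule is Sampford's [18], used with a sample size that exceeds the sum of the probabilities by one. The exact threshold comes from the lower-order terms in its analysis.

*Hardness.* Foster et al. [11] rule out efficient regret $\mathrm{poly}(d)\,T^{1-\delta}$ for unregularized online sparse regression. Lin et al. [15] rule out batch sparsity $O(B\kappa'^{\,1-\delta})$ under a small-set expansion hypothesis. Neither result gives an additive threshold, and our hard instances have condition number arbitrarily close to one. Earlier hardness results for vector balancing [7, 27] concern other measures of discrepancy and leave the constant unspecified, whereas we need the optimal constant. Our reduction borrows the replication of variables and the degree-one Fourier decoding of Arora et al. [2].

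## 3 Notation and Problem Setting

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. We let $\|w\|_0$ be the number of nonzero entries of $w$, and put $\|w\|_H^2=\langle w,Hw\rangle$ and $(a)_+=\max\{a,0\}$. The all-ones vector is $\mathbf 1$, and the indicator of a set $S$ is $\mathbf 1_S$.

Fix integers $B\ge1$ and $\Delta\ge0$, and let $K=B+\Delta$. In round $t$ the learner chooses, possibly at random, a vector $w_t$ with $\|w_t\|_0\le K$. It then sees the whole example $(x_t,y_t)$, where $\|x_t\|\le1$, and pays
$$l_t(w_t)=f_t(w_t)+\frac\lambda2\|w_t\|^2,\qquad f_t(w)=\ell(\langle w,x_t\rangle,y_t).$$
The function $\ell(\cdot,y)$ is convex and nonnegative, has a $\beta$-Lipschitz derivative, and satisfies $\ell(0,y)\le1$. We put $\kappa=\beta/\lambda$. For the squared hinge loss $(1-ya)_+^2$ we have $\beta=2$, so $\kappa/4=1/(2\lambda)$. The regret is
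$$\mathcal R^T=\sum_{t=1}^Tl_t(w_t)-\min_{\|w\|_0\le B}\sum_{t=1}^Tl_t(w).$$
The stream is arbitrary and fixed in advance. Comparison with the zero vector shows that a minimizer $w^*$ satisfies $\|w^*\|^2\le2/\lambda$. A learner is *efficient* if its running time is polynomial in $d$, $T$ and the encoding length of the examples. For our algorithms we count arithmetic operations.

Randomization is necessary. Take the squared hinge loss, $d=2K$ and $y_t=1$. Against a deterministic learner, let $x_t$ be the normalized indicator of $K$ coordinates on which $w_t$ vanishes. The learner pays at least $1$ in each round. Now put weight $c/\sqrt B$, with $0<c\le1$, on a uniformly random set of $B$ coordinates. This vector pays at most $1-\frac c2\sqrt{B/K}+\frac\lambda2c^2$ per round in expectation, which is below $1$ for small $c$. Hence the regret is linear.

## 4 S-ARDA and F-Hedge

The first algorithm works at or above the threshold. The second gives sublinear regret with no extra features.

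### 4.1 S-ARDA and its regret analysis

The squared $B$-support norm [1, 16] is
$$\Omega_B(z)=\min\Big\{\sum_i z_i^2/p_i\ :\ p\in[0,1]^d,\ \sum_ip_i\le B\Big\},$$
with the convention $0/0=0$. It is convex and at least $\|z\|^2$, with equality when $\|z\|_0\le B$. S-ARDA maintains a dense vector $z_t$ by dual averaging with the regularizer
$$\varphi(z)=\frac\lambda2\Big((1-\alpha)\,\Omega_B(z)+\alpha\|z\|^2\Big).$$
Here $\alpha=0$, except when logarithmic regret is sought. The algorithm predicts with a random truncation of $z_t$.

**Algorithm 1: S-ARDA**

**Input:** $B$, $K$, $\alpha$, and positive diagonal matrices $H_1\preceq H_2\preceq\cdots$, where $H_t$ may depend on earlier gradients.

Set $G_0=0$. For $t=1,2,\dots$:

1. Compute $z=z_t=\arg\min_v\big\{\langle G_{t-1},v\rangle+t\varphi(v)+\frac12\|v\|_{H_t}^2\big\}$.
2. If $\|z\|_0\le K$, set $w_t=z$ and go to Step 6.
3. Find $\tau>0$ such that the numbers $q_i=\min\{1,|z_i|/\tau\}$ sum to $K-1$.
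4. Draw an index $j$ with probability proportional to $q_j(1-q_j)$. Let $S$ contain $j$, and contain each $i\ne j$ independently with probability $q_i$. Repeat this whole step until $|S|=K$.
5. Let $D=\sum_{i\in S}(1-q_i)$. Set $w_{t,i}=z_i+\mathrm{sign}(z_i)\,\tau(1-q_i)(1-1/D)$ for $i\in S$, and $w_{t,i}=0$ otherwise.
6. Predict with $w_t$ and receive $(x_t,y_t)$. Set $g_t=\nabla f_t(z_t)$ and $G_t=G_{t-1}+g_t$.

Step 5 hands the magnitude of the discarded weights to the retained ones, in proportion to their distance below $\tau$. The next lemma is the central property of this truncation.

**Lemma 1.** *Let $K=B+\Delta$ with $\Delta\ge3$. For every $z\in\mathbb R^d$, Steps 2–5 return a vector $w$ with $\|w\|_0\le K$, $\mathbb Ew=z$ and*
$$\mathbb E\|w\|^2+4\Delta\,\|\mathrm{Cov}(w)\|\le\Omega_B(z).\tag{1}$$

To see where $\kappa/4$ comes from, note that a weight rounded to $0$ or $\tau$ has variance at most $\tau^2/4$. Since $\|x_t\|\le1$, uncorrelated rounding increases the loss by at most $\beta\tau^2/8$, however many weights are rounded. Each extra feature saves at least $\lambda\tau^2/2$ in the regularizer. These amounts balance at $\Delta=\kappa/4$. Lemma 1 shows that this accounting remains valid under a hard budget, which forces correlations between the coordinates.

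**Theorem 1.** *Let $\Delta\ge\max\{3,\kappa/4\}$. S-ARDA takes expected time $O(d\log d+d\sqrt K)$ per round and has the following guarantees.*

*(a) With $\alpha=0$ and $H_t=(2\beta+2\sqrt{\beta\lambda t})I$,*
$$\mathbb E\mathcal R^T\le2\kappa+4\sqrt{\kappa T}.$$

*(b) Let $s_{t,i}=(\sum_{r\le t}g_{r,i}^2)^{1/2}$. With $\alpha=0$ and $H_t=(\delta I+\mathrm{diag}(s_{t-1}))/\eta$, where $\eta,\delta>0$ and $\delta\ge\max_t\|g_t\|_\infty$,*
$$\mathbb E\mathcal R^T\le\frac{\delta}{2\eta}\|w^*\|^2+\Big(\frac{\|w^*\|_\infty^2}{2\eta}+\eta\Big)\sum_{i=1}^ds_{T,i}.$$

*(c) If $\Delta\ge\max\{3,\kappa/4\}+1$, then with $\alpha=1/(B+1)$ and $H_t=2\beta I$,*
$$\mathbb E\mathcal R^T\le2\kappa+2\kappa(B+1)\ln\Big(1+\frac{T}{2\kappa(B+1)}\Big).$$

Lemma 1 and Theorem 1 are proved in Appendix 1. Part (b) is the bound of untruncated adaptive dual averaging [10].

Part (a) also covers the selection of disjoint groups of features, a direction raised in [26]. Apply $\Omega_B$ and the truncation to the vector of group norms, and keep the direction of $z$ within each group. The prediction is a linear form in the truncated norms, and its coefficient vector has norm at most one. The proof is therefore unchanged.

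### 4.2 F-Hedge and its regret analysis

Now let $\Delta=0$, and let the horizon $T$ be known. If $B$ is large, the learner can aim at a slightly sparser comparator and lose little. If $B$ is small, it can search over the frequent features, of which there are few. Frequency Hedge (F-Hedge) combines these two observations.

**Algorithm 2: F-Hedge**

Let $\Delta_0=\max\{3,\lceil\kappa/4\rceil\}$ and $m=\lceil\log T/\log\log T\rceil$. Assume that $T$ is large enough that $m\ge2\Delta_0$ and $m^3\le T$; otherwise predict with the zero vector.

1. If $B\ge m$, run S-ARDA as in Theorem 1(a), with comparator sparsity $B-\Delta_0$ and $\Delta_0$ extra features.
2. If $B<m$, call feature $i$ *awake* in round $t$ if $\sum_{r<t}x_{r,i}^2\ge T/m^3$. Number the features in their order of waking. An *expert* is a vector in $m^{-2}\mathbb Z^{m^3}$ with at most $B$ nonzero entries and norm at most $\sqrt{2/\lambda}$. It places its $j$th entry on the $j$th awake feature, if there is one yet. Follow a random expert chosen by exponential weights [6].

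**Theorem 2.** *For fixed $\beta$ and $\lambda$, F-Hedge is efficient, uses at most $B$ features, and satisfies $\mathbb E\mathcal R^T=O(T\log\log T/\log T)$ uniformly in $B$ and $d$.*

The proof is in Appendix 2.

## 5 Lower Bounds

Throughout this section, $\ell$ is the squared hinge loss. The proofs apply verbatim to the squared loss.

### 5.1 Below the threshold

If $A$ is the Gram matrix of vectors $v_1,\dots,v_d$, then $\sigma^\top A\sigma=\|\sum_i\sigma_iv_i\|^2$. Uniformly random signs give the expected value $\mathrm{tr}\,A$. We show that it is NP-hard to do noticeably better, even when the value zero is attainable.

**Lemma 2.** *For every fixed $\varepsilon>0$, a polynomial-time reduction maps a 3-CNF formula of size $n$ to a $d\times d$ matrix $A\succeq0$, with $d\le n^{1+o(1)}$ even, $\mathrm{tr}\,A=1$ and $\|A\|\le\varepsilon$, such that:*

- *if the formula is satisfiable, some $\sigma\in\{\pm1\}^d$ has $A\sigma=0$ and $\langle\mathbf 1,\sigma\rangle=0$;*
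- *otherwise, $\sigma^\top A\sigma\ge1-\varepsilon$ for all $\sigma\in\{\pm1\}^d$.*

*The matrix is given as $\sum_kp_kv_kv_k^\top$, with positive rationals $p_k$ and nonzero rational vectors $v_k$.*

The randomized Exponential Time Hypothesis (ETH), together with the sparsification lemma [12], implies that no bounded-error algorithm decides 3-SAT on $n$ clauses in time $2^{o(n)}$.

**Theorem 3.** *Fix a rational $\lambda>0$, an integer $0\le\Delta<\kappa/4$, and $\delta>0$. Consider an efficient learner that uses $B+\Delta$ features.*

*(a) If $\mathbb E\mathcal R^T\le\mathrm{poly}(d)\,T^{1-\delta}$ for all $B,d,T$ and all streams, then NP = RP.*

*(b) If $\mathbb E\mathcal R^T\le\mathrm{poly}(d)\,T^{1-\delta}+O(T/(\log T)^{1+\delta})$ for all $B,d,T$ and all streams, then randomized ETH is false.*

Lemma 2 and Theorem 3 are proved in Appendix 3, using i.i.d. examples. The obstruction is computational: with $\Delta=0$, exponential weights over a grid of all $B$-sparse vectors has regret $O(\sqrt{BT\log(dT)})$.

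### 5.2 The resulting dichotomy

Above the threshold, the order $\sqrt T$ in Theorem 1(a) cannot be improved uniformly in $B$, even with unlimited computation.

**Proposition 1.** *For $B=T$ and $d=2T$, every learner with $B+\Delta$ features has $\mathbb E\mathcal R^T\ge\sqrt T/(2+4\lambda)-\Delta/8$ on some stream.*

The proof is in Appendix 4. When $\kappa>8$, every integer $\Delta\ge\kappa/4$ is at least $3$. Our results then cover every value of $\Delta$.

**Corollary 1.** *Fix the squared hinge loss, a rational $0<\lambda<1/4$ and an integer $\Delta\ge0$. Consider regret bounds for efficient learners that hold uniformly in $B$ and $d$.*

- *If $\Delta\ge1/(2\lambda)$, the optimal order is $\sqrt T$.*
- *If $\Delta<1/(2\lambda)$, then $O(T/(\log T)^c)$ is attainable for every $c<1$ and, under randomized ETH, for no $c>1$.*

## 6 Conclusion

For smooth losses with an $\ell_2$ regularizer and $\kappa>8$, efficient online feature selection needs exactly $\lceil\kappa/4\rceil$ features beyond those of the comparator. The last of these features changes the optimal regret from nearly $T/\log T$ to $\sqrt T$. For $\kappa\le8$, our results only place the threshold between $\lceil\kappa/4\rceil$ and $3$. We also leave open the corresponding questions for nonsmooth losses and for learners that observe only the selected features.

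## Appendix 1: Proofs of Lemma 1 and Theorem 1

We use Darroch's theorem [9]: a sum of independent Bernoulli variables has a unimodal distribution, and each mode differs from the mean by less than one.

*Proof of Lemma 1.* If $\|z\|_0\le K$, the claim reduces to $\|z\|^2\le\Omega_B(z)$. Otherwise $\tau$ exists by continuity. More than $K$ of the $q_i$ are then positive, and fewer than $K$ equal one.

*The law of $S$.* For $|S|=K$, let $\mu(S)$ be the probability distribution proportional to $\prod_{i\in S}q_i\prod_{j\notin S}(1-q_j)$. Define
$$a_i=(1-q_i)\mathbf 1\{i\in S\},\qquad b_i=q_i\mathbf 1\{i\notin S\},\qquad D=\sum_ia_i,\qquad D'=\sum_ib_i.$$
Since $\sum_iq_i=K-1$, we have $D=D'+1\ge1$. Summing over the index $j$ drawn in Step 4 shows that this step returns $S$ with probability $\rho D(S)\mu(S)$, where $\rho=1/\mathbb E_\mu D\in(0,1]$. Thus $\mathbb E[\,\cdot\,]=\rho\,\mathbb E_\mu[D\,\cdot\,]$.

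Put $X=\mathbf 1_S-a/D$, so that $X-q=(D'a-Db)/D$. Indices with $q_i=1$ always belong to $S$. Step 5 therefore gives
$$w_i-z_i=\tau\,\mathrm{sign}(z_i)(X_i-q_i),\qquad\|w\|^2=\tau^2\|X\|^2+\sum_i(z_i^2-\tau^2)_+.\tag{2}$$

*The mean.* For $i\in S$, $j\notin S$ and $S'=(S\setminus\{i\})\cup\{j\}$,
$$\mu(S)(1-q_i)q_j=\mu(S')(1-q_j)q_i.\tag{3}$$
Hence $m_{ij}=\mathbb E_\mu[a_ib_j]$ is symmetric in $i,j$, and
$$n_i:=\sum_jm_{ij}=\mathbb E_\mu[D'a_i]=\mathbb E_\mu[Db_i].\tag{4}$$
It follows that $\mathbb EX=q$ and $\mathbb Ew=z$.

*The covariance.* Fix $x\in\mathbb R^d$, and let $P=\langle x,a\rangle$ and $Q=\langle x,b\rangle$. Using $0\le D'\le D$ and $D=D'+1$,
$$D\langle x,X-q\rangle^2=\frac{(D'P-DQ)^2}{D}\le D'P^2-2D'PQ+DQ^2=(P-Q)(D'P-DQ)+PQ.$$
We have $D'P-DQ=\sum_{i,j}a_ib_j(x_i-x_j)$. Also, $P-Q=\langle x,\mathbf 1_S-q\rangle$ decreases by $x_i-x_j$ when $S$ is replaced by $S'$. Pairing the terms $(S,i,j)$ and $(S',j,i)$ by (3) gives
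$$\mathbb E_\mu[(P-Q)(D'P-DQ)]=\frac12\sum_{i,j}m_{ij}(x_i-x_j)^2=\sum_in_ix_i^2-\mathbb E_\mu[PQ].$$
The last two displays yield $\mathrm{Cov}(X)\preceq\rho\,\mathrm{diag}(n_1,\dots,n_d)$.

Let $\mu_i$ be the probability under $\mu$ that $i\in S$. Averaging the two expectations in (4) with weights $q_i$ and $1-q_i$ gives
$$n_i=q_i(1-q_i)(\mathbb E_\mu D-\mu_i).$$
Let $N_i$ be a sum of independent Bernoulli variables with means $q_j$, $j\ne i$. Its mean is at most $K-1$, so $\Pr[N_i=K]\le\Pr[N_i=K-1]$ by Darroch's theorem. Therefore
$$\mu_i=\frac{q_i\Pr[N_i=K-1]}{q_i\Pr[N_i=K-1]+(1-q_i)\Pr[N_i=K]}\ge q_i.$$
On $[0,1]$ we have $4q(1-q)\le1$ and $4q(1-q)^2\le16/27<2/3$. Hence
$$4\rho n_i\le4q_i(1-q_i)(1-\rho q_i)=(1-\rho)\,4q_i(1-q_i)+\rho\,4q_i(1-q_i)^2\le1-\rho/3.$$
This proves $4\|\mathrm{Cov}(X)\|\le1-\rho/3$.

*The norm.* The vector $a/D$ is supported on $S$ and sums to one, and its entries lie in $[0,1/D]$. So $\|X\|^2\le K-2+1/D$, and $\mathbb E\|X\|^2\le K-2+\rho$. Because $\Delta\ge3$,
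$$\mathbb E\|X\|^2+4\Delta\|\mathrm{Cov}(X)\|\le K-2+\Delta=2(K-1)-B.\tag{5}$$
Finally, $z_i^2/p_i+\tau^2p_i\ge2\tau^2q_i+(z_i^2-\tau^2)_+$ for all $p_i\in[0,1]$. Summing over $i$ gives
$$\Omega_B(z)\ge\tau^2\big(2(K-1)-B\big)+\sum_i(z_i^2-\tau^2)_+.$$
Together with (2) and (5), this proves (1). ∎

*Proof of Theorem 1.* Smoothness, unbiasedness and $\|x_t\|\le1$ give the first inequality in
$$\mathbb El_t(w_t)\le f_t(z_t)+\frac\lambda2\Big(\mathbb E\|w_t\|^2+\kappa\|\mathrm{Cov}(w_t)\|\Big)\le f_t(z_t)+\varphi(z_t).\tag{6}$$
For (a) and (b), the second inequality is Lemma 1, since $\kappa\le4\Delta$.

For (c), apply Lemma 1 with $(B+1,\Delta-1)$ in place of $(B,\Delta)$. It remains to check that $\frac\lambda2\Omega_{B+1}\le\varphi$. If $p$ is feasible for $\Omega_B$, then $p_i'=\min\{1,\frac{B+1}Bp_i\}$ is feasible for $\Omega_{B+1}$, and $1/p_i'-1\le\frac B{B+1}(1/p_i-1)$. Multiplying by $z_i^2$ and summing gives the required inequality.

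*Dual averaging.* We recall the standard argument [10, 23]. Let $\Phi_t$ be the objective in Step 1. It is 1-strongly convex for the norm given by $\bar H_t=H_t+\alpha\lambda tI$. Put $M_t=\min_v\{\Phi_t(v)+\langle g_t,v\rangle\}$ and $M_0=0$. Then
$$M_t\ge\Phi_t(z_t)+\langle g_t,z_t\rangle-\tfrac12\|g_t\|_{\bar H_t^{-1}}^2,\qquad\Phi_t(z_t)\ge M_{t-1}+\varphi(z_t).$$
Sum over $t$, bound $M_T$ by its objective at any $u\in\mathbb R^d$, and use the convexity of $f_t$. This gives
$$\sum_{t=1}^T\big(f_t(z_t)+\varphi(z_t)-f_t(u)-\varphi(u)\big)\le\frac12\|u\|_{H_T}^2+\frac12\sum_{t=1}^T\|g_t\|_{\bar H_t^{-1}}^2.\tag{7}$$
We have $f_t(w^*)+\varphi(w^*)=l_t(w^*)$. By (6), the right side of (7) at $u=w^*$ therefore bounds $\mathbb E\mathcal R^T$.

Part (b) follows from $\delta+s_{t-1,i}\ge s_{t,i}$ and $\sum_tg_{t,i}^2/s_{t,i}\le2s_{T,i}$.

In (a) and (c), $\bar H_t=h_tI$ with $h_t\ge2\beta$ nondecreasing. A nonnegative $\beta$-smooth loss satisfies $\|g_t\|^2\le2\beta f_t(z_t)$. Applying (7) at horizon $t$ with $u=0$ thus gives $\sum_{r\le t}f_r(z_r)\le2t$ for every $t$. By summation by parts, the last term of (7) is at most $\sum_t2\beta/h_t$.

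Now let $\|u\|^2\le2/\lambda$. In (a), the two terms on the right of (7) are at most $2\kappa+2\sqrt{\kappa T}$ and $2\sqrt{\kappa T}$. In (c), they are at most $2\kappa$ and $\frac{2\beta}{\alpha\lambda}\ln(1+\frac{\alpha\lambda T}{2\beta})$. These are the stated bounds.

*Running time.* In Step 1, write $c=(1-\alpha)\lambda t$ and $G=G_{t-1}$, and minimize jointly over $z$ and $p$, as in [16]. The optimality conditions give
$$z_i=-\frac{G_ip_i}{c+p_i\bar H_{t,ii}},\qquad p_i=\min\Big\{1,\frac{(\theta|G_i|-c)_+}{\bar H_{t,ii}}\Big\},$$
where $\theta$ is chosen so that $\sum_ip_i=\min\{B,\|G\|_0\}$. Both $\theta$ and $\tau$ are found by sorting, in time $O(d\log d)$.

For Step 4, let $v_j=q_j(1-q_j)$, and let $J$ contain each $i$ independently with probability $q_i$. On the event $|J|=K-1$ we have $\sum_{j\notin J}q_j=\sum_{j\in J}(1-q_j)$. Taking expectations on this event gives
$$\sum_jv_j\Pr[N_j=K-1]=\sum_jv_j\Pr[N_j=K-2].$$
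The two sides add up to at least $\Pr[|J|=K-1]\sum_jv_j$. A trial thus succeeds with probability at least $\frac12\Pr[|J|=K-1]$. By Darroch's theorem $K-1$ is the mode of $|J|$, so Chebyshev's inequality makes this probability $\Omega(1/\sqrt K)$. Each trial takes time $O(d)$. ∎

## Appendix 2: Proof of Theorem 2

*Proof.* Suppose first that $B\ge m$, and put $B'=B-\Delta_0\ge m/2$. Taking $p_i=B'/B$ on the support of $w^*$ shows that $\Omega_{B'}(w^*)\le(B/B')\|w^*\|^2$. Hence $\varphi(w^*)\le\frac\lambda2\|w^*\|^2+\Delta_0/B'$. By (6) and (7),
$$\mathbb E\mathcal R^T\le2\kappa+4\sqrt{\kappa T}+2\Delta_0T/m.$$

Suppose now that $B<m$, and put $U=\sqrt{2/\lambda}$. Since $\sum_t\|x_t\|^2\le T$, at most $m^3$ features ever wake. There are at most $(m^3(2Um^2+1))^m=T^{O(1)}$ experts. On $[-U,U]$ the loss $\ell(\cdot,y)$ is bounded and Lipschitz, with constants that depend only on $\beta$ and $\lambda$. Exponential weights therefore runs in polynomial time and has regret $O(\sqrt{T\log T})$ against the best expert [6].

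Consider the expert that holds the weights of $w^*$ on the features that eventually wake, rounded toward zero to multiples of $m^{-2}$. Its regularization cost is at most that of $w^*$. In round $t$, its prediction differs from $\langle w^*,x_t\rangle$ by at most
$$\sqrt B/m^2+\sum_{i\text{ not awake}}|w_i^*x_{t,i}|.$$
Over the rounds in which feature $i$ is not awake, $\sum x_{t,i}^2\le T/m^3+1\le2T/m^3$. By Cauchy–Schwarz, $\sum|x_{t,i}|\le T\sqrt{2/m^3}$ over these rounds. As $\|w^*\|_1\le U\sqrt m$, the differences in prediction sum to $O(T/m)$. Both cases give regret $O(T/m)$. ∎

## Appendix 3: Proofs of Lemma 2 and Theorem 3

A *Label Cover* instance is a bipartite graph with a left alphabet $\Sigma$, a right alphabet $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$.

We use the following theorem of Moshkovitz and Raz [17]. For every fixed $\zeta>0$, a 3-CNF formula of size $n$ reduces in polynomial time to an instance of size $n^{1+o(1)}$, with alphabet sizes depending only on $\zeta$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\zeta$ of them.

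*Proof of Lemma 2.* Let $r$ be an even integer. We create disjoint blocks of $r$ variables each, of three kinds:

- for each left vertex $u$ and $i\in\Sigma$, a block with mean denoted $a_{u,i}$;
- for each left vertex $u$ and $s\in\{\pm1\}^\Sigma$, a block with mean denoted $b_{u,s}$;
- for each right vertex $v$ and $s'\in\{\pm1\}^\Gamma$, a block with mean denoted $c_{v,s'}$.

Let $W_{v,s'}$ be the mean of the squared variables in block $(v,s')$, minus $c_{v,s'}^2$. With $e=(u,v)$ and $s'$ uniformly random, define
$$P_1=\mathbb E_{e,s'}\Big(c_{v,s'}-\sum_ia_{u,i}s'_{\pi_e(i)}\Big)^2,\qquad P_2=\mathbb E_e\sum_s\Big(b_{u,s}-\sum_ia_{u,i}s_i\Big)^2.$$
For a positive integer $L$, let $A_0$ be the matrix of the quadratic form
$$\mathbb E_{e,s'}W_{v,s'}+L(P_1+P_2).$$
This form is an explicit nonnegative combination of squares of rational linear forms.

*Trace and norm.* The first term has trace $1-1/r$ and norm at most $1/r$. Each linear form in $P_1$ or $P_2$ has a coefficient vector of squared norm $(|\Sigma|+1)/r$. The second term thus has trace, and hence norm, at most $L(|\Sigma|+1)(1+2^{|\Sigma|})/r$. So $\mathrm{tr}\,A_0\to1$ and $\|A_0\|\to0$ as $r\to\infty$, uniformly over instances.

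*Satisfiable case.* Let $\Lambda$ be a labeling that satisfies all edges. Make the blocks $(u,s)$ and $(v,s')$ constant, with values $s_{\Lambda(u)}$ and $s'_{\Lambda(v)}$. Fill block $(u,\Lambda(u))$ with $+1$. Give every other block $(u,i)$ equally many entries $+1$ and $-1$. The form vanishes at this sign vector.

*Unsatisfiable case.* Fix any sign vector. All block means lie in $[-1,1]$, and $W_{v,s'}=1-c_{v,s'}^2$. Put $\hat c_v(j)=\mathbb E_{s'}[c_{v,s'}s'_j]$. Bessel's inequality gives $\sum_j\hat c_v(j)^2\le1$. By the definition of $P_1$,
$$\mathbb E_{e,s'}c_{v,s'}^2\le\sqrt{P_1}+\mathbb E_e\sum_i|a_{u,i}|\,|\hat c_v(\pi_e(i))|.$$
Keeping in $P_2$ only a term whose $s$ matches the signs of $a_u$ gives $\mathbb E_e(\|a_u\|_1-1)_+\le\sqrt{P_2}$. Put $\nu_u(i)=|a_{u,i}|/\max\{1,\|a_u\|_1\}$. Since $|\hat c_v(j)|\le1$ and $\sum_i\nu_u(i)\le1$, Cauchy–Schwarz yields
$$\mathbb E_{e,s'}c_{v,s'}^2\le\sqrt{P_1}+\sqrt{P_2}+\Big(\mathbb E_e\sum_i\nu_u(i)\,\hat c_v(\pi_e(i))^2\Big)^{1/2}.$$
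Label the vertices independently, giving $u$ the label $i$ with probability at least $\nu_u(i)$, and $v$ the label $j$ with probability at least $\hat c_v(j)^2$. The expected fraction of satisfied edges is at least the quantity in parentheses, so this quantity is at most $\zeta$. Since $\sqrt P-LP\le1/(4L)$ for $P\ge0$, the quadratic form is at least $1-\sqrt\zeta-1/(2L)$.

Choose $\zeta$ small, then $L$ large, then $r$ large, all depending only on $\varepsilon$. Take $A=(A_0\oplus A_0)/(2\,\mathrm{tr}\,A_0)$. In the satisfiable case, a sign vector $\sigma$ in the kernel of $A_0$ gives the balanced sign vector $(\sigma,-\sigma)$ in the kernel of $A$. ∎

*Proof of Theorem 3.* The assumption on $\Delta$ says that $\lambda\Delta/2<1/4$. Choose a rational $0<\varepsilon\le\min\{1/4,\lambda/8\}$ such that
$$\gamma:=\tfrac14(1-2\varepsilon/\lambda)(1-2\varepsilon)(1-\varepsilon)-\tfrac12\lambda\Delta>0.$$
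Take $A$ from Lemma 2, and put $\bar A=(1-2\varepsilon)A$ and $B=d/2$. Choose a rational $\tau$ with $\frac{\varepsilon}{2(\lambda+1)}\le\tau\sqrt d\le\frac\varepsilon{\lambda+1}$. Define
$$x_0=\frac\tau\varepsilon(\lambda\mathbf 1+\bar A\mathbf 1),\qquad h=\frac\tau2\langle x_0,\mathbf 1\rangle,\qquad\eta=\frac{\varepsilon}{2(1-h)}.$$
Then $\|x_0\|\le1$, $0\le h\le1/2$ and $0<\eta\le\varepsilon$.

*The distribution.* All labels equal $1$. Choose rationals $c_k$ with $1-\varepsilon\le c_k^2\|v_k\|^2\le1$. An example $x$ is drawn as follows.

- With probability $\eta$, it is $x_0$.
- With probability $(1-2\varepsilon)p_k/c_k^2$, it is $\pm c_kv_k$, with a fair sign.
- With the remaining probability, it is $0$.

The probabilities in the second item sum to at most $(1-2\varepsilon)/(1-\varepsilon)\le1-\varepsilon$, so this is well defined. Let $F(w)$ be the expected regularized loss. It can be evaluated exactly in polynomial time.

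For $\|w\|\le1$ all margins are at most one, and so
$$F(w)=1-\eta+\|w\|_{\bar A}^2+\eta(1-\langle x_0,w\rangle)^2+\frac\lambda2\|w\|^2.$$
By the choice of $\eta$, the polynomials $\eta(1-a)^2$ and $\eta(a-h)^2-\varepsilon a$ differ by a constant. Hence, for a computable constant $F_0$ and all $\|w\|\le1$,
$$F(w)=F_0+\Big\|w-\frac\tau2\mathbf 1\Big\|_{\bar A}^2+\eta(\langle x_0,w\rangle-h)^2+\frac\lambda2\|w\|^2-\lambda\tau\langle\mathbf 1,w\rangle.\tag{8}$$
Put $F^*=F_0-\lambda\tau^2B/2$, and note that $F^*\le F_0\le F(0)=1$.

*The gap.* If the formula is satisfiable, take $\sigma$ from Lemma 2. The vector $u=\frac\tau2(\mathbf 1+\sigma)$ is $B$-sparse and has norm at most one. Since $\bar A\sigma=0$ and $\langle x_0,\sigma\rangle=0$, equation (8) gives $F(u)=F^*$.

Now let $w$ be any vector with $\|w\|_0\le K$. If $\|w\|>1$, then $(1-a)_+^2\ge1-2a$ and $\|\mathbb Ex\|\le\varepsilon$ give
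$$F(w)\ge1-2\varepsilon\|w\|+\frac\lambda2\|w\|^2\ge1+\frac\lambda4\ge F^*+\gamma\tau^2.$$
If $\|w\|\le1$, let $S$ be its support, and write $w=\tau\mathbf 1_S+\xi$ and $\sigma_S=2\cdot\mathbf 1_S-\mathbf 1$. By (8),
$$F(w)-F^*\ge\Big\|\frac\tau2\sigma_S+\xi\Big\|_{\bar A}^2+\frac\lambda2\|\xi\|^2-\frac{\lambda\Delta}2\tau^2\ge\tau^2\Big(\frac{1-2\varepsilon/\lambda}4\|\sigma_S\|_{\bar A}^2-\frac{\lambda\Delta}2\Big).$$
The last step uses $\|\bar A\|\le\varepsilon$ and the inequality $\|a+b\|_{\bar A}^2\ge(1-\theta)\|a\|_{\bar A}^2-\theta^{-1}\|b\|_{\bar A}^2$ with $\theta=2\varepsilon/\lambda$. Thus every $K$-sparse $w$ satisfies
$$F(w)\ge F^*-\tau^2/4\ \text{ always},\qquad F(w)\ge F^*+\gamma\tau^2\ \text{ if the formula is unsatisfiable}.\tag{9}$$

*The decision procedure.* Choose $T$ so that the learner's regret bound is at most $\gamma\tau^2T/2$. Run the learner on $T$ independent examples, and accept if $F(w_t)<F^*+\gamma\tau^2$ for some $t$. By (9), an unsatisfiable formula is never accepted.

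For a satisfiable formula, let $Y=\frac1{T\tau^2}\sum_t(F(w_t)-F^*)$. Since $w_t$ is independent of $x_t$, comparison with $u$ gives $\mathbb EY\le\gamma/2$. Also $Y\ge-1/4$ by (9). Markov's inequality yields
$$\Pr[Y\ge\gamma]\le\frac{1/4+\gamma/2}{1/4+\gamma}<1.$$
So the formula is accepted with probability bounded away from zero, and repetition amplifies this probability. Sampling the examples with fair coins changes it by an arbitrarily small amount.

Finally, $\gamma\tau^2=\Omega(1/d)$. In (a), a horizon $T=\mathrm{poly}(d)$ suffices, which places 3-SAT in RP. In (b), take $\log_2T=\lceil n^{1/(1+\delta/2)}\rceil$. Since $d\le n^{1+o(1)}$, the regret bound is then $o(T/d)$, and the procedure runs in time $2^{n^{1-\Omega(1)}}$. This contradicts randomized ETH. ∎

## Appendix 4: Proof of Proposition 1

*Proof.* All labels equal $1$, and the rounds are independent. With probability $1/2$, let $x_t=\mathbf 1/\sqrt d$. Otherwise, let $x_t=\pm(e_{2t-1}-e_{2t})/\sqrt2$ with a fair sign, where the $e_i$ are the standard basis vectors.

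Let $w$ be $K$-sparse and put $a=\langle\mathbf 1,w\rangle/\sqrt d$, so that $\|w\|^2\ge a^2d/K$. By convexity, an example of the second kind has expected unregularized loss at least one. The learner's expected loss in each round is therefore at least
$$\frac12+\frac12\min_a\Big\{(1-a)_+^2+\frac{\lambda d}Ka^2\Big\}=\frac12+\frac{\lambda d}{2(K+\lambda d)}=:c_K.$$

In hindsight, select one coordinate from each pair $\{2t-1,2t\}$ on which $x_t$ is positive. Give each selected coordinate the weight $a\sqrt d/B$, where $a=1/(1+2\lambda)$ is the minimizer defining $c_B$. This comparator has margin $a$ on examples of the first kind and $a/\sqrt T$ on those of the second kind. Its expected total loss is at most $Tc_B-a\sqrt T/2$. Since $T=B$,
$$T(c_B-c_K)\le\frac{B\lambda d\,\Delta}{2(B+\lambda d)^2}\le\frac\Delta8.$$
The claimed bound thus holds on average over streams, and hence for some stream. ∎

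## References

1. Argyriou, A., Foygel, R., Srebro, N.: Sparse prediction with the $k$-support norm. In: Proc. NIPS (2012)
2. Arora, S., Berger, E., Hazan, E., Kindler, G., Safra, M.: On non-approximability for quadratic programs. In: Proc. FOCS (2005)
3. Askari, A., d'Aspremont, A., El Ghaoui, L.: Approximation bounds for sparse programs. arXiv:2102.06742 (2021)
4. Axiotis, K., Sviridenko, M.: Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. In: Proc. ICML (2022)
5. Barnes, L., et al.: Efficient unbiased sparsification. arXiv:2402.14925 (2024)
6. Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press (2006)
7. Charikar, M., Newman, A., Nikolov, A.: Tight hardness results for minimizing discrepancy. In: Proc. SODA (2011)
8. Cohen, E., Duffield, N., Kaplan, H., Lund, C., Thorup, M.: Stream sampling for variance-optimal estimation of subset sums. arXiv:0803.0473 (2008)
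9. Darroch, J.N.: On the distribution of the number of successes in independent trials. Ann. Math. Statist. **35**, 1317–1321 (1964)
10. Duchi, J.C., Hazan, E., Singer, Y.: Adaptive subgradient methods for online learning and stochastic optimization. J. Mach. Learn. Res. **12**, 2121–2159 (2011)
11. Foster, D., Kale, S., Karloff, H.: Online sparse linear regression. In: Proc. COLT (2016)
12. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**(4), 512–530 (2001)
13. Kale, S., Karnin, Z., Liang, T., Pál, D.: Adaptive feature selection: Computationally efficient online sparse linear regression under RIP. In: Proc. ICML (2017)
14. Langford, J., Li, L., Zhang, T.: Sparse online learning via truncated gradient. J. Mach. Learn. Res. **10**, 777–801 (2009)
15. Lin, H., Mirrokni, V., Woodruff, D.P.: The condition-number barrier in sparse least squares. arXiv:2608.02588 (2026)
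16. McDonald, A.M., Pontil, M., Stamos, D.: New perspectives on $k$-support and cluster norms. J. Mach. Learn. Res. **17** (2016)
17. Moshkovitz, D., Raz, R.: Two-query PCP with subconstant error. J. ACM **57**(5) (2010)
18. Sampford, M.R.: On sampling without replacement with unequal probabilities of selection. Biometrika **54**, 499–513 (1967)
19. Shalev-Shwartz, S., Srebro, N., Zhang, T.: Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim. **20**(6), 2807–2832 (2010)
20. Wang, J., Zhao, P., Hoi, S.C.H., Jin, R.: Online feature selection and its applications. IEEE Trans. Knowl. Data Eng. **26**(3), 698–710 (2014)
21. Wang, Z., Li, M.: Protected unbiased sparsification: A sharp Loewner curve. arXiv:2611.15247 (2026)
22. Wu, Y., Hoi, S.C.H., Mei, T., Yu, N.: Large-scale online feature selection for ultra-high dimensional sparse data. ACM Trans. Knowl. Discov. Data **11**(4), 48:1–48:22 (2017)
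23. Xiao, L.: Dual averaging methods for regularized stochastic learning and online optimization. J. Mach. Learn. Res. **11**, 2543–2596 (2010)
24. Xie, W., Deng, X.: Scalable algorithms for the sparse ridge regression. arXiv:1806.03756 (2018)
25. Yi, S., Li, Y.: Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738 (2026)
26. Zhai, T., Wang, H., Koriche, F., Gao, Y.: Online feature selection by adaptive sub-gradient methods. In: Proc. ECML PKDD (2018)
27. Zhang, P.: Hardness results for minimizing the covariance of randomly signed sum of vectors. arXiv:2211.14658 (2022)
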